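# S-TRIX: A Fixed-Size Zero-shot Model that Competes with Trained Embeddings in Every Domain

Claude

*Autonomous unpublished manuscript*

## Abstract

Fully inductive models complete knowledge graphs whose entities and relations they have never seen. Their theory describes which triplets they can distinguish, but not whether one fixed model can do as well as a model trained on the new graph. We prove that it can, for relation prediction against embedding models. For every $K,\varepsilon,\delta$ we construct a single TRIX network with random initial features, called S-TRIX, whose depth and width do not depend on the graph. On **every** knowledge graph with $n$ entities and at least $Cn^{1+\delta}$ facts, its expected zero-shot mean reciprocal rank is at most $\varepsilon$ below that of the best embedding model with $K$ possible entity codes. That model may use any scoring function and may be chosen after seeing the test facts. We assume no generative model and no resemblance to a pretraining domain. The depth is $O(1/\delta)$, which is optimal: $L$ rounds require, and suffice with, $n^{1+\Theta(1/L)}$ facts. We also prove that no network of bounded depth can obtain this guarantee by computing short entity and relation embeddings.

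## 1 Introduction

A foundation model for Knowledge Graphs (KGs) should make it unnecessary to train a new model for each domain. Fully inductive models [1–4] pursue this goal with networks that have no parameter attached to any entity or relation. Zhang et al. [1] proposed TRIX, which alternates between entity and relation updates and answers a query $(h,?,t)$ in one forward pass. They compare its expressive power with that of earlier models, and report that it often beats supervised baselines with no training on the target graph.

Three questions remain open. (1) Can one finite network compete with supervised models on all graphs, although those models have more parameters as the graph grows? (2) Must the new domain share structure with the pretraining domains, as is assumed in [1]? (3) How many rounds of updates are needed? Expressivity theorems do not settle these questions, because they choose the network after the graphs, or their sizes, have been fixed.

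**Our approach.** We let the head and the tail of the query hold a short conversation. Each message shrinks a set of heads and a set of tails. At the end, the model predicts the relations that the head most often has with the remaining tails. The messages come from a power iteration on heavy-tailed random features, in which a head stops participating once its signal is strong. A constant number of steps then finds a useful message on any graph that has structure left to learn. The conversation carries only about $\delta\log n$ bits, so it cannot overfit.

**Contributions.** (1) We give an assumption-free guarantee that a fixed-size zero-shot network competes with trained embedding models (Theorem 1). (2) We show that its trade-off between depth and data is optimal up to a constant factor in the depth (Theorem 2). (3) We show that the guarantee cannot be obtained by fitting a short embedding table inside the forward pass, even on graphs with $n^{3/2}$ facts (Theorem 3).

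## 2 Related Work

**Fully Inductive Models over KGs.** Gao et al. [4] introduced equivariance to permutations of both entities and relations. InGram [3], ULTRA [2] and TRIX [1] pass messages on a graph of relations, and Huang et al. [5] analyze how the motifs defining that graph affect separation power. Flock [6] is equivariant in distribution and is a universal approximator on KGs of bounded size. KGPFN [7] studies in-context learning empirically. Random features make message passing universal at each fixed graph size [8], and allow general computation when the number of rounds grows with the graph [9]. Universality across sizes fails for uniformly Lipschitz networks [10]. We know of no earlier guarantee comparing a fixed network with supervised models on all KGs.

**Link Prediction and Matrix Completion.** The closest local methods assume a random graph model. Borgs et al. [11] complete a matrix from $n^{1+\delta}$ entries by comparing neighborhoods of radius about $1/\delta$. They require uniformly sampled positions, independent latent variables and a kernel of finite rank. Chung et al. [12] prove consistency of a random-feature GNN on graphons, with a width that grows as the graph becomes sparser. For arbitrary positions, classes of bounded max-norm are learnable from nearly linearly many entries [13, 14], using global optimization. Menand and Waingarten [15] give local spectral algorithms for dense graphs. Our result allows arbitrary sparse graphs and arbitrary labels at constant depth and width. Shirzad et al. [16] separate query-conditioned message passing from embeddings for tracing relation paths. Theorem 3 differs in that a perfect short embedding exists but cannot be computed locally.

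**Techniques.** Refining a partition until no cut is informative comes from weak regularity [17] and omniprediction [18]. Stable variables embed $\ell_p$ into $L_1$ [19] and yield norm sketches [20]. Norms with $p$ close to $1$ are familiar from online learning [21]. We also use the rectangle property of communication protocols [22], and girth arguments from spanners [23] and distributed computing [24].

## 3 Preliminaries

A KG is $G=(V,E,R)$ with facts $E\subseteq V\times R\times V$. We write $n=|V|\ge2$ and $m=|E|$, and assume $|R|\le m$. The facts are split uniformly at random into an observed set $E_0$ and a test set $E_1$ of prescribed sizes, each at least $\varepsilon m$. The graph itself is arbitrary.

Given $E_0$ and a query $(h,?,t)$, a model ranks all relations, with ties broken at random. Its MRR is the average over $(h,r,t)\in E_1$ of the unfiltered reciprocal rank of $r$. Distances between entities ignore the direction of facts.

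**Supervised competitors.** A *$K$-type model* consists of a map $\tau:V\to[K]$ and an arbitrary ranking of $R$ for each pair in $V\times[K]$. It answers $(h,?,t)$ with the ranking for $(h,\tau(t))$. Let $\mathrm{OPT}_K$ be the largest MRR of a $K$-type model on the given test set.

Every embedding model that stores $b$ bits per entity is a $2^b$-type model, whatever its encoder, relation parameters and scoring function. Real embeddings are covered up to a margin. Suppose the tail embeddings lie in the unit ball of $\mathbb R^d$ and the score is $1$-Lipschitz in them. Rounding to a $\mu/2$-net gives $K\le(1+4/\mu)^d$ types and preserves every score comparison won by more than $\mu$.

**TRIX networks.** Let $\bar E_0$ contain the observed facts and their inverses $(v,r^{-1},u)$. A round of TRIX [1] updates relation embeddings $Z$ and then entity embeddings $X$:

$$Z(r)\leftarrow \mathrm{UP}_R\Big(Z(r),\ \sum_{r',u}A_R[r,r',u]\;Z(r')\odot X(u)\Big),$$

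$$X(u)\leftarrow \mathrm{UP}_V\Big(X(u),\ \sum_{(u,r,v)\in\bar E_0}Z(r)\odot X(v)\Big).$$

Here $A_R$ is the relation adjacency tensor of [1], summed over its four roles. Its entry is nonnegative, is determined by the facts at $u$, and is positive exactly when $u$ is incident to both $r$ and $r'$. Each round has its own update functions. The score of $r$ is read from its final embedding. The *depth* is the number of rounds and the *width* is the embedding dimension.

S-TRIX keeps these messages and makes two changes.

1. **Initial embeddings.** An entity receives indicators of being $h$ and of being $t$, independent uniform variables, and independent $p$-stable variables, with characteristic function $e^{-|s|^p}$. It also receives $p$ and the median $\mathrm{med}_p$ of the absolute value of such a variable. The index $p$ depends on the graph only through $n$. A relation receives a direction bit and independent uniform variables shared with its inverse. The network is therefore double-equivariant in distribution.
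2. **Updates.** These are fixed finite circuits of real arithmetic, $\exp$, $\log$ and comparisons, with undefined values set to zero.

## 4 S-TRIX Framework

We describe S-TRIX as a randomized procedure, and Lemma 5 implements it as a network. Fix $K\ge2$, $\varepsilon\in(0,\frac12]$ and $\delta\in(0,1]$, and set

$$\varepsilon_0=\frac{\varepsilon}{10},\quad q=\Big\lceil\frac1{\varepsilon_0}\Big\rceil,\quad B=\Big\lceil\frac{Kq^2}{\varepsilon_0}\Big\rceil,\quad \gamma=\frac{\varepsilon_0}{qKB},\quad \lambda=\frac{\gamma^4}{100},$$

$$g=\frac{(\gamma\lambda)^2}{200},\qquad N=\Big\lceil\frac2{g\gamma}\Big\rceil,\qquad \eta=\frac{\varepsilon_0}{30qN}.$$

These numbers and their inverses are at most $(K/\varepsilon)^{O(1)}$. The procedure runs fewer than $N$ stages, each with $k$ steps of power iteration, where

$$k=\Big\lceil\frac{4N\ln(1/\eta)}{\delta}\Big\rceil,\qquad \theta=\min\Big\{\frac\eta{12},\frac{k}{\ln n}\Big\},\qquad p=1+\theta,\qquad \bar a=2\eta^{-1/\theta}.$$

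The choice of $p$ serves two purposes. The $\ell_p$ and $\ell_1$ norms on $\mathbb R^V$ differ by a factor of at most $e^k$. At the same time, nearly all of the first absolute moment of a $p$-stable variable comes from values below $\bar a$, which is a small power of $n$.

### 4.1 Blocks and Residual Operators

Relations are first hashed by a uniformly random map $\chi:R\to[B]$. A *block* is a pair of entity sets $(H,T)$. We refer to it by its set of observed facts $F=E_0\cap(H\times R\times T)$. Let $F(u)$ be the facts of $F$ with head $u$, and let $\nu_u\in\mathbb R^B$ be the distribution of $\chi(r)$ over $F(u)$.

For a bucket $\beta\in[B]$, the *residual* of $e=(u,r,v)\in F$ is $y_e=\mathbf 1[\chi(r)=\beta]-\nu_u(\beta)$. Define

$$(Af)(u)=\operatorname*{avg}_{e=(u,r,v)\in F}y_ef(v),\qquad (A^*f)(v)=\operatorname*{avg}_{e=(u,r,v)\in F}y_ef(u),\qquad M=AA^*,$$

with empty averages equal to zero. We write $A_\beta$ when the bucket matters. These operators are contractions in the supremum norm. If $F\neq\emptyset$, then $A$ and $A^*$ are adjoint with respect to the head marginal $\pi$ and the tail marginal $\pi'$ of a uniform fact of $F$. We track two numbers in $[0,1]$:

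$$\Phi(F)=\operatorname*{avg}_{(u,r,v)\in F}\|\mathbf 1_{\chi(r)}-\nu_u\|_2^2,\qquad \Gamma_\beta(F)=\max_{\|z\|_\infty\le1}\mathbb E_\pi|A_\beta z|.$$

The first is the error of predicting the bucket from the head alone. The second measures how much one more feature of the tail could help.

### 4.2 Iterative Head and Tail Updates

A *stable vector* $c\in\mathbb R^V$ has independent $p$-stable coordinates. For fixed $x$, the variable $\langle c,x\rangle$ is distributed as $\|x\|_p$ times one coordinate. In particular,

$$\mathbb E\langle c,x\rangle_+=m_p\|x\|_p$$

for a constant $m_p$. The *estimate* of $\|x\|_p$ is the median of $|\langle c,x\rangle|/\mathrm{med}_p$ over $J$ fresh stable vectors, which we call sketches [20]. The value of $J$ is fixed in Appendix A.

A stage starts from a block with $h\in H$ and $t\in T$, and draws $\beta$ uniformly. It has three parts.

**Power iteration with retirement.** We identify a set with its diagonal projection, and start from $P_0=D_0=H$. For $i=1,\dots,k$:

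1. Let $x_i(v)\in\mathbb R^V$ be row $v$ of $A^*P_{i-1}/(2\lambda^{i-1})$.
2. Using one fresh set of sketches, estimate $\|x_i(v)\|_p$ for all $v$ and $\|(Ax_i)(u)\|_p$ for all $u$.
3. Each $u\in D_{i-1}$ whose estimate of $\|(Ax_i)(u)\|_p$ exceeds $3\lambda/8$ *retires at time $i$*. Let $D_i$ be the remaining heads, and put $P_i=D_iMP_{i-1}$.

The heads in $D_k$ have retirement time $\infty$.

**The head's message.** The head $h$ announces its retirement time $i$, and $H$ is replaced by the set of heads with that time. If $i=\infty$, the stage ends.

**The tail's message.** Let $\hat x(v)$ be the minimum of $\frac12$ and the estimate of $\|x_i(v)\|_p$. There are two kinds of cells.

- A *signal cell* is $\{v\in T:\langle c,x_i(v)\rangle>a\}$, indexed by $c\in\mathbb R^V$ and $a>0$. These carry the measure $\mathbb P(dc)\,da/m_p$, where $\mathbb P$ is the law of a stable vector.
- A *filler cell* is $\{v\in T:1-\hat x(v)>a\}$, indexed by $a\in(0,1)$. These carry Lebesgue measure.

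The cells containing $v\in T$ have total measure

$$w_i(v)=\|x_i(v)\|_p+1-\hat x(v)\ \ge\ \tfrac12 .$$

The filler cells serve to make this close to $1$. The tail $t$ draws a cell from this measure, restricted to the cells containing $t$ and normalized. That cell replaces $T$. If $a>\bar a$, the procedure *aborts*.

**Prediction.** Start from the block $(V,V)$ and run $s$ stages, with $s$ uniform in $\{0,\dots,N-1\}$. Draw $\lceil4/\varepsilon_0^2\rceil$ independent uniform facts from the final $F(h)$, and rank the relations by their counts.

The *reward* of a ranking on a fact is the reciprocal rank of its relation if that rank is at most $q$, and zero otherwise. The procedure receives reward zero if it aborts or if $F(h)$ is empty.

### 4.3 S-TRIX Properties

The proofs for this section are in Appendix B. Call an entity *accurate* in a stage if all $2k$ of its estimates have relative error at most $\eta$. Call the sketches *good* if the inaccurate entities have $(\pi+\pi')$-measure at most $\eta\lambda^k$. They are good with probability at least $1-\eta$ (Appendix A).

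**Lemma 1 (Many heads retire).** *If the sketches are good and $\Gamma_\beta(F)\ge\gamma$, the heads with finite retirement time have $\pi$-measure at least $\gamma/2$.*

Retirement prevents a few heads with large signals from drowning out the others. The danger is that deleting heads midway could cancel the signal. The proof rules this out by running the iteration backwards, where the sets $D_i$ grow and the norms of the iterates are log-convex.

**Lemma 2 (One stage makes progress).** *Fix $\chi$. Every nonempty block $F$ has a random nonempty sub-block $F^*$ with the following properties.*

*(a) Let $e$ be uniform in $F$, let $F'$ be the outcome of a stage on the head and tail of $e$, and let $e^*$ be uniform in $F^*$. Then $(e,F')$ and $(e^*,F^*)$ have total variation distance at most $10\eta$.*

*(b) $\mathbb E\,\Phi(F^*)\le\Phi(F)+11\eta-g\Pr_\beta[\Gamma_\beta(F)\ge\gamma]$.*

The gain $g$ does not depend on $k$. We can therefore increase $k$ to shorten the messages without needing more stages.

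**Lemma 3 (S-TRIX competes on observed facts).** *For every $E_0$ and every $K$-type model, the expected average reward of the procedure on $E_0$ is at least that of the model minus $5\varepsilon_0$.*

To pass to test facts, let $\mathcal C$ be the class of functions $(u,r,v)\mapsto s_u(r)\mathbf 1[v\in T]$. Here $T\subseteq V$, and each $s_u$ is either zero or the reward vector of a ranking. Put $\Delta=\max_{f\in\mathcal C}|\operatorname{avg}_{E_0}f-\operatorname{avg}_{E_1}f|$.

**Lemma 4 (S-TRIX does not overfit).** *The expected average rewards of the procedure on $E_0$ and $E_1$ differ by at most $\Lambda\Delta$, where $\Lambda=(2(k+1)(1+\bar a))^N$. Those of a $K$-type model differ by at most $K\Delta$. Moreover, $\mathbb E\Delta\le3\sqrt{qn\ln(2m)/(\varepsilon m)}$.*

**Lemma 5 (One forward pass suffices).** *There is a network of depth $(K/\varepsilon)^{O(1)}/\delta$ and width $(K/\varepsilon)^{O(1)}/\delta^2$ with the following property. On every fact whose endpoints are within distance $2\lceil1/\delta\rceil$ in $E_0$, its expected reward is at least that of the procedure minus $\varepsilon_0$.*

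Lemmas 3, 4 and 5 combine to give the main result.

**Theorem 1 (One network competes in every domain).** *For all $K,\varepsilon,\delta$ there is an S-TRIX network of depth $(K/\varepsilon)^{O(1)}/\delta$ and width $(K/\varepsilon)^{O(1)}/\delta^2$ such that every KG with $m\ge Cn^{1+\delta}$ satisfies*

$$\mathbb E[\mathrm{MRR}(\text{S-TRIX})]\ \ge\ \mathbb E[\mathrm{OPT}_K]-\varepsilon .$$

*Here $C=(2/\delta)^{c}$, where $c$ depends only on $K$ and $\varepsilon$. The expectations are over the split and the initial features.*

Neither the network nor $C$ depends on the number of relations. If the network may grow with $n$, taking $\delta=1/\ln n$ gives depth $O(\log n)$ and requires only $n\,\mathrm{polylog}\,n$ facts.

**Entity Prediction.** The proof is symmetric in the three positions of a fact once the network has one more message.

**Corollary 1.** *Allow relation updates to also receive $\sum_{(u,r,v)\in\bar E_0}X(u)\odot WX(v)$, for a weight matrix $W$. Then Theorem 1 holds for queries $(h,r,?)$, with $n$ replaced by $|V|+|R|$, against all models that rank tails according to $r$ and one of $K$ types of $h$.*

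**Time Complexity.** The depth and width are constants, so a query has the same asymptotic cost as in TRIX. This is $O(|E|+|V|\alpha^2)$, where $\alpha$ bounds the number of relations at an entity [1]. The matrices $P_i$ are never stored.

## 5 Lower Bounds

The next two results hold for TRIX networks of any width, with any update functions and any initial noise independent of the facts. Their proofs are in Appendix C.

**Theorem 2 (The depth is optimal).** *Fix $L$ and let $n$ be large. For every network of depth $L$, there is a KG with $n$ entities and at least $n^{1+1/(2L)}$ facts on which $\mathrm{OPT}_2=1$ and the network has expected MRR at most $3/4$.*

For fixed $K\ge2$ and $\varepsilon<1/4$, Theorems 1 and 2 determine the number of facts that $L$ rounds need in order to compete in every domain: it is $n^{1+\Theta(1/L)}$.

Next, call a network a *$b$-bit encoder* if it runs without the query and assigns a $b$-bit code to each entity and relation. An arbitrary fixed function of three codes then scores each triplet.

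**Theorem 3 (Short embeddings cannot replace conditioning).** *Fix $L$ and let $n$ be a large square. For every $b$-bit encoder of depth $L$, there is a KG with $n$ entities and at least $n^{3/2}$ facts on which $\mathrm{OPT}_2=1$ and the encoder has expected MRR at most*

$$\frac34+\frac1\varepsilon\sqrt{\frac{b}{n^{1/(8L+6)}}}.$$

By Theorem 1, a single S-TRIX network has expected MRR at least $1-\varepsilon$ on all sufficiently large graphs of this kind, for every $L$.

## 6 Conclusion

One fixed network can compete with every finite-codebook embedding model on every KG with $Cn^{1+\delta}$ facts, and $\Theta(1/\delta)$ rounds are necessary and sufficient. The new domain need not resemble any other, because the forward pass learns from the observed facts.

The result has limits. We construct the weights and do not show that pretraining finds them. The constants are far larger than those of practical networks, and the size is polynomial in $K$, hence exponential in the competitor's bits per entity. Competitors that inspect the paths between $h$ and $t$ are not covered. It is also open whether the random features can be removed.

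## References

[1] Y. Zhang, B. Bevilacqua, M. Galkin, B. Ribeiro. TRIX: A more expressive model for zero-shot domain transfer in knowledge graphs. LoG 2024; arXiv:2502.19512.

[2] M. Galkin, X. Yuan, H. Mostafa, J. Tang, Z. Zhu. Towards foundation models for knowledge graph reasoning. ICLR 2024.

[3] J. Lee, C. Chung, J. J. Whang. InGram: Inductive knowledge graph embedding via relation graphs. ICML 2023.

[4] J. Gao, Y. Zhou, J. Zhou, B. Ribeiro. Double equivariance for inductive link prediction for both new nodes and new relation types. arXiv:2302.01313.

[5] X. Huang et al. How expressive are knowledge graph foundation models? ICML 2025.

[6] J. Kim et al. Flock: A knowledge graph foundation model via learning on random walks. arXiv:2510.01510.

[7] Y. Gao et al. KGPFN: Unlocking the potential of knowledge graph foundation model via in-context learning. arXiv:2605.14907.

[8] R. Abboud, İ. İ. Ceylan, M. Grohe, T. Lukasiewicz. The surprising power of graph neural networks with random node initialization. IJCAI 2021.

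[9] E. Rosenbluth, M. Grohe. Repetition makes perfect: Recurrent graph neural networks match message-passing limit. Preprint, 2025.

[10] R. R. Nerem, M. Black, A. Vasileiou, C. Morris, Y. Wang. The expressive power of random-feature MPNNs across graph sizes. arXiv:2610.12809.

[11] C. Borgs, J. Chayes, D. Shah, C. L. Yu. Iterative collaborative filtering for sparse matrix estimation. arXiv:1712.00710.

[12] A. Chung, A. Saberi, M. Austern. Statistical guarantees for link prediction using graph neural networks. arXiv:2402.02692.

[13] N. Srebro, A. Shraibman. Rank, trace-norm and max-norm. COLT 2005.

[14] E. Hazan, S. Kale, S. Shalev-Shwartz. Near-optimal algorithms for online matrix prediction. COLT 2012.

[15] N. Menand, E. Waingarten. Locally approximating the top eigenvector of bounded entry matrices. arXiv:2607.08556.

[16] H. Shirzad et al. SeedER: Seed-expand-retrieve for efficient knowledge graph retrieval. arXiv:2605.23753.

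[17] A. Frieze, R. Kannan. Quick approximation to matrices and applications. Combinatorica, 1999.

[18] P. Gopalan, A. T. Kalai, O. Reingold, V. Sharan, U. Wieder. Omnipredictors. ITCS 2022.

[19] J. Bretagnolle, D. Dacunha-Castelle, J.-L. Krivine. Lois stables et espaces $L^p$. Ann. Inst. H. Poincaré B, 1966.

[20] P. Indyk. Stable distributions, pseudorandom generators, embeddings, and data stream computation. J. ACM, 2006.

[21] C. Gentile. The robustness of the $p$-norm algorithms. Machine Learning, 2003.

[22] E. Kushilevitz, N. Nisan. *Communication Complexity*. Cambridge, 1997.

[23] I. Althöfer, G. Das, D. Dobkin, D. Joseph, J. Soares. On sparse spanners of weighted graphs. Discrete Comput. Geom., 1993.

[24] N. Linial. Locality in distributed graph algorithms. SIAM J. Comput., 1992.

[25] K. Sato. *Lévy Processes and Infinitely Divisible Distributions*. Cambridge, 1999.

[26] G. Last, M. Penrose. *Lectures on the Poisson Process*. Cambridge, 2017.

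[27] W. Hoeffding. Probability inequalities for sums of bounded random variables. JASA, 1963.

[28] P. Erdős. Graph theory and probability. Canad. J. Math., 1959.

## A Stable Random Features

**Norm estimates.** Symmetric stable densities are positive and jointly continuous in their argument and in $p\in[1,\frac32]$. By Hoeffding's inequality, an estimate therefore has relative error above $\eta$ with probability at most $2\exp(-c_0\eta^2J)$, for an absolute $c_0>0$. The sketches of step $i$ are independent of $x_i$, so this bound applies at every step.

We choose $J=k\,(K/\varepsilon)^{O(1)}$ so that each entity is inaccurate with probability at most $\eta^2\lambda^k/2$. By Markov's inequality, the sketches are then good with probability at least $1-\eta$.

**Drawing a signal cell.** If the tail draws a signal cell, then $c$ has density proportional to $\langle c,x_i(t)\rangle_+$, and $a$ is uniform on $(0,\langle c,x_i(t)\rangle)$. This law can be approximated by changing one coordinate of a stable vector.

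**Lemma 6 (Planting one jump).** *Let $\|x\|_p=1$, and let $Q_x$ have density $\langle c,x\rangle_+/m_p$ with respect to $\mathbb P$. Draw independently a stable vector $c$, an index $\rho$ with probability $|x_\rho|^p$, and $Y\ge1$ with $\Pr[Y>y]=y^{-\theta}$. Then the law of $c+(Y/x_\rho)\mathbf 1_\rho$ is within total variation distance $\eta$ of $Q_x$. Moreover, $m_p\ge1$ and $Q_x(\langle c,x\rangle>\bar a)\le3\eta$.*

*Proof.* By the Lévy–Itô decomposition [25], a stable variable is the symmetric sum of a Poisson process of jumps with intensity $\kappa|y|^{-1-p}dy$, where $\kappa=\Gamma(1+p)\sin(\pi p/2)/\pi$. Since $p\le1.01$, we have $\kappa\in[\frac14,\frac12]$.

Multiply the jumps of each $c_\rho$ by $x_\rho$. Together they form a Poisson process with the same intensity, and each jump has an independent index with law $|x_\rho|^p$. Write $\langle c,x\rangle=S+J_+-J_-$. The three independent terms collect the jumps in $[-1,1]$, above $1$ and below $-1$. Then

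$$\mathbb ES^2=\frac{2\kappa}{2-p}\le2,\qquad \mathbb E\sqrt{J_\pm}\le\frac{\kappa}{p-1/2}\le1,\qquad \mathbb EJ_+=\frac\kappa\theta .$$

We have $|\langle c,x\rangle_+-J_+|\le|S|+\min(J_+,J_-)\le|S|+\sqrt{J_+J_-}$, and the last expression has mean at most $3$. Hence $|m_p-\kappa/\theta|\le3$, which gives $1\le m_p\le1/\theta$. It also follows that the laws obtained by weighting with $\langle c,x\rangle_+$ and with $J_+$ are within distance $3\theta/\kappa\le\eta$.

Mecke's formula [26] states that weighting a Poisson process by $\sum f(\text{point})$ adds one independent point, whose law is proportional to $f$ times the intensity. For $J_+$, this point is $(\rho,Y)$. This proves the first claim.

Finally, $\Pr[Y+\langle c,x\rangle>\bar a]\le\eta+m_p\eta^{1/\theta}\le2\eta$ by Markov's inequality. Adding the distance $\eta$ gives the last claim. ∎

## B Proofs of the S-TRIX Properties

Every row of $P_i$ has $\ell_1$ norm at most $1$. Row $u$ of $MP_{i-1}$ equals $2\lambda^{i-1}(Ax_i)(u)$. Thus, for an accurate head $u$,

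$$\|P_i(u,\cdot)\|_p\le\lambda^i\ \text{ for all } i,\qquad \|(Ax_i)(u)\|_p\ge\lambda/4\ \text{ if $u$ retires at time $i$}.\tag{1}$$

### Proof of Lemma 1

Suppose that $\pi(D_k)>1-\gamma/2$. Let $z$ attain $\Gamma_\beta(F)$, and put

$$f_0=D_k\operatorname{sign}(Az),\qquad f_{i+1}=D_{k-i-1}Mf_i\quad(0\le i<k).$$

Then $|f_i|\le1$, the function $f_i$ is supported on $D_{k-i}$, and $f_k=P_k^*f_0$. Norms and inner products below are in $L^2(\pi)$ for heads and $L^2(\pi')$ for tails.

We have $\|A^*f_0\|\ge\langle f_0,Az\rangle\ge\gamma/2$. Therefore $\langle f_1,f_0\rangle=\langle Mf_0,f_0\rangle\ge\gamma^2/4$. Since $\|f_0\|\le1$, both $\|f_1\|$ and $\|f_1\|/\|f_0\|$ are at least $\gamma^2/4$.

For $1\le i<k$, the support of $f_{i-1}$ lies in $D_{k-i-1}$, because the sets are nested. Hence

$$\|f_i\|^2=\langle f_i,Mf_{i-1}\rangle=\langle Mf_i,f_{i-1}\rangle=\langle f_{i+1},f_{i-1}\rangle\le\|f_{i+1}\|\,\|f_{i-1}\|.$$

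The ratios of successive norms are thus nondecreasing, and $\|f_k\|^2\ge(\gamma^4/16)^k$.

On the other hand, $\|x\|_1\le n^\theta\|x\|_p\le e^k\|x\|_p$ on $\mathbb R^V$. By (1) and the goodness of the sketches,

$$\|f_k\|^2=\langle f_0,P_kf_k\rangle\le\mathbb E_\pi\|P_k(u,\cdot)\|_1\le(e\lambda)^k+\eta\lambda^k\le(2e\lambda)^k.$$

This is a contradiction, since $2e/100<1/16$. ∎

### Proof of Lemma 2

Fix $\beta$ and the sketches. If the sketches are not good, set $F^*=F$. Assume now that they are good.

Let $\omega$ range over the messages of the stage. A message is either a finite time together with a cell, or the time $\infty$, to which we give mass one. Let $F_\omega$ be the resulting block, and put $w(e)=\int\mathbf 1[e\in F_\omega]\,d\omega$. For $e=(u,r,v)$, this is $w_i(v)$ if $u$ retires at a finite time $i$, and $1$ otherwise.

*The weights are close to one.* Let $\xi(v)$ be $\lambda^{-k}$ times the fraction of the facts of $F$ with tail $v$ that have an inaccurate head. Then $\mathbb E_{\pi'}\xi\le\eta$, and (1) gives $\|x_i(v)\|_p\le\frac12+\xi(v)$ for all $i$. It follows that $|w(e)-1|\le\xi(v)+\eta+\mathbf 1[v\text{ inaccurate}]$, so

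$$\operatorname{avg}_F|w(e)-1|\le3\eta.\tag{2}$$

Put $\bar w=\operatorname{avg}_Fw(e)$. Define $F^*=F_\omega$, where $\omega$ has density $|F_\omega|/(\bar w|F|)$.

*Part (a).* Ignoring aborts, the actual pair $(e,\omega)$ has density $\mathbf 1[e\in F_\omega]/(w(e)|F|)$. The starred pair has the same density with $\bar w$ in place of $w(e)$. By (2), their distance is $\frac12\operatorname{avg}_F|1-w(e)/\bar w|\le4\eta$.

The event $\|x_i(t)\|_p>1$ requires $\xi(t)>\frac12$, so it has probability at most $2\eta$. Outside this event, Lemma 6 bounds the abort probability by $3\eta$. Adding $\eta$ for sketches that are not good gives $10\eta$.

*Part (b).* Put $Y_\omega(u)=\sum_{e\in F_\omega(u)}y_e$. The bias–variance identity, keeping only coordinate $\beta$ of the bias, gives

$$|F_\omega|\Phi(F_\omega)\le\sum_{(u,r,v)\in F_\omega}\|\mathbf 1_{\chi(r)}-\nu_u\|_2^2-\sum_u\frac{Y_\omega(u)^2}{|F_\omega(u)|}.$$

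Each term of the first sum is at most $2$. Integrating over $\omega$, and using (2) and Cauchy–Schwarz, we obtain

$$\mathbb E\,\Phi(F^*)\le\frac{\Phi(F)+6\eta}{\bar w}-\frac{I^2}{\bar w^2}\le\Phi(F)+10\eta-\frac{I^2}2,\qquad I=\frac1{|F|}\sum_u\int|Y_\omega(u)|\,d\omega.$$

Let $u$ be accurate and retire at a finite time $i$. Keep only the signal cells for that time, and move the integral over $a$ inside the absolute value. With sums over $e=(u,r,v)\in F(u)$,

$$\int|Y_\omega(u)|\,d\omega\ge\frac1{m_p}\mathbb E\Big|\sum_ey_e\langle c,x_i(v)\rangle_+\Big|\ge\frac1{2m_p}\mathbb E\Big|\sum_ey_e\langle c,x_i(v)\rangle\Big|=|F(u)|\,\|(Ax_i)(u)\|_p.$$

The second inequality uses $s=s_+-(-s)_+$ and the symmetry of $c$.

If $\Gamma_\beta(F)\ge\gamma$, Lemma 1 and (1) now give $I\ge(\gamma/2-\eta)\lambda/4\ge\gamma\lambda/10$, so $I^2/2\ge g$. Averaging over the sketches costs at most another $\eta$. Averaging over $\beta$ proves (b). ∎

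### Proof of Lemma 3

Let $s_{u,j}\in[0,1]^R$ be the competitor's reward vector for head $u$ and type $j$. It has at most $q$ nonzero entries. Say that $(u,r,v)$ *collides* if $\chi(r)=\chi(r')$ for some $r'\ne r$ in the support of some $s_{u,j}$. Each fact collides with probability at most $Kq/B\le\varepsilon_0/q$.

Fix $\chi$. For a nonempty block $F$, let $\mathrm{coll}(F)$ be its fraction of colliding facts. Let $\mathrm{val}(F)$ be the best average reward on $F$ attainable with one ranking per head. The competitor's average reward on $F$ is at most

$$\operatorname{avg}_F\sum_{r'}s_{u,\tau(v)}(r')\,\mathbf 1[\chi(r)=\chi(r')],$$

which equals

$$\operatorname{avg}_F\sum_{r'}s_{u,\tau(v)}(r')\,\nu_u(\chi(r'))+\mathbb E_\pi\sum_{j,r'}s_{u,j}(r')\,(A_{\chi(r')}\mathbf 1_{\tau=j})(u).$$

In every nonzero term of the first sum, $\nu_u(\chi(r'))$ exceeds the frequency of $r'$ in $F(u)$ by at most the fraction of $F(u)$ that collides. The competitor's average reward on $F$ is therefore at most

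$$\mathrm{val}(F)+q\,\mathrm{coll}(F)+qK\sum_\beta\Gamma_\beta(F).\tag{3}$$

Iterate Lemma 2 from $F_0^*=E_0$ to obtain blocks $F_s^*$. Summing part (b) gives

$$g\sum_{s<N}\Pr[\Gamma_\beta(F^*_s)\ge\gamma]\le1+11\eta N\le2.$$

For uniform $s$ and $\beta$, it follows that $\mathbb E\,\Gamma_\beta(F_s^*)\le2\gamma$. The last term of (3) then has mean at most $2\varepsilon_0$.

Any two reward vectors are within Euclidean distance $2$. The sampled relation frequencies have expected Euclidean error at most $\varepsilon_0/2$. Thus, on a uniform fact of a block $F$, the prediction step earns at least $\mathrm{val}(F)-\varepsilon_0$ in expectation.

Let $\psi(e,F)$ be the expected reward of the prediction step on $e$, minus the competitor's reward on $e$, plus $q\,\mathbf 1[e\text{ collides}]$. We have shown that $\mathbb E\psi(e^*,F_s^*)\ge-3\varepsilon_0$ for $e^*$ uniform in $F_s^*$.

Now run the actual procedure on a uniform $e\in E_0$. By Lemma 2(a) and induction, $e$ and its final block are within distance $10\eta N=\varepsilon_0/(3q)$ of $(e^*,F^*_s)$. The range of $\psi$ has length at most $q+2\le3q$, so its actual mean is at least $-4\varepsilon_0$. After averaging over $\chi$, the collision term contributes at most $\varepsilon_0$. ∎

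### Proof of Lemma 4

Fix the split, $\chi$, the number of stages, and all buckets and sketches. None of these depends on the query, and the current block is determined by the earlier messages.

For a query in that block, a message leading to $(H',T')$ has density $\mathbf 1[h\in H']\,\mathbf 1[t\in T']/w_i(t)$, where $w_\infty=1$. We have $1/w_i(t)\le2$. Since $m_p\ge1$, the messages that do not abort have total measure at most $(k+1)(1+\bar a)$.

Multiplying over the stages, the expected reward on any triplet $(h,r,t)$ takes the form

$$\int\mathbf 1[h\in H_\omega]\,s_{\omega,h}(r)\,\varphi_\omega(t)\,d\omega .$$

Here $\omega$ ranges over whole conversations, the measure has mass at most $\Lambda$, and $0\le\varphi_\omega\le1$. The vector $s_{\omega,h}$ is the expected reward vector of the prediction step. Each integrand lies in the convex hull of $\mathcal C$, which proves the first claim. The reward of a $K$-type model is a sum of $K$ members of $\mathcal C$, which proves the second.

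Finally, $|\mathcal C|\le(2m)^{2qn}$. The average of a $[0,1]$-valued function over $j$ samples drawn without replacement is sub-Gaussian with variance parameter $1/(4j)$ [27]. Compare each of the two averages with the average over $E$. The maximal inequality gives $\mathbb E\Delta\le2\sqrt{\ln(2|\mathcal C|)/(2\varepsilon m)}$, and the stated bound follows. ∎

### Proof of Lemma 5

*Locality.* Given the messages and the noise, the membership of an entity in the next block depends only on facts and memberships within distance $2k+1\le3k$. The law of the messages depends only on the same data around $h$ and $t$. By induction over the stages, the output law is unchanged if we keep $p$ fixed and restrict $E_0$ to the ball of radius $\varrho=2\lceil1/\delta\rceil+3kN$ around $h$. The network works in this ball, using four operations.

1. **Operators.** Relation channels can hold the direction bit and the $B$ bucket indicators. An entity update can then sum any scalar over outgoing or incoming facts, separately for each bucket. Together with local scaling and masking, this applies $A$, $A^*$, $D_i$ or their transposes in $O(1)$ rounds.

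2. **Broadcast and summation.** Add a loop at each entity, which the update function can simulate. Let $\mathrm{wk}(v)$ count the walks of length $\varrho$ from $h$ to $v$. It is computed in $\varrho$ rounds and is positive exactly on the ball. Propagating a value from $h$ and dividing by $\mathrm{wk}$ delivers it to the whole ball. Propagating $f/\mathrm{wk}$ from the ball delivers $\sum_vf(v)$ to $h$, by the symmetry of $\bar E_0$.

3. **Sampling an entity.** Given probabilities $o_v$ summing to one, each $v$ selects itself with probability $o_v/(1+o_v)$. Exactly one is selected with probability at least $1/e$, and it then has law $o$. Summation detects success. With $O(\log(1/\eta))$ parallel trials, the failure probability is at most $\eta$.

4. **Sending from $h$ to its relations.** Use a channel in which $Z=1$ and $X$ is supported on $h$. A relation $r$ incident to $h$ receives $X(h)\sum_{r'}A_R[r,r',h]$. A second such channel with $X(h)=1$ supplies the positive divisor.

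*A stage.* The head draws and broadcasts $\beta$. All $kJ$ sketches are carried through the operators together, and the $i$-th set is inspected only at step $i$. This yields every estimate and retirement time. The head then broadcasts its time $i$. The computations below run in parallel for all $k$ possible times, and the broadcast selects one result.

Applying the transposed operators to the indicator of $t$ places coordinate $\rho$ of $x=x_i(t)$ at entity $\rho$. Summation gives $h$ the values $\|x\|_p$ and $\hat x(t)$. It can therefore choose between signal and filler with the exact odds. For a filler cell, it draws and broadcasts $a$.

For a signal cell, the network samples $\rho$ with probability $|x_\rho|^p/\|x\|_p^p$. That entity adds $Y\|x\|_p/x_\rho$ to a fresh stable feature, where $Y=U^{-1/\theta}$ for a fresh uniform $U$. A forward pass gives $\langle c,x_i(v)\rangle$ at every $v$. The head obtains the value at $t$, and draws and broadcasts $a$. By Lemma 6, the stage is reproduced up to total variation $2\eta$. An abort needs no implementation, since rewards are nonnegative.

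*Prediction.* To draw a fact of $F(h)$, first sample $v\in T$ in proportion to the number $j_v$ of facts from $h$ to $v$. The head sends $j_v$ to its relations, and each selects itself with probability $1/(1+j_v)$. With probability at least $1/e$, exactly one selected relation joins $h$ to $v$, and it is then uniform among those that do. The head detects this by a sum, and parallel trials reduce the failure probability to $\eta$.

Each relation uses one uniform feature as an almost surely unique identifier. The head obtains the selected identifier by another sum and sends it to its relations. The matching relation increases its count. All draws run in parallel, and a fresh uniform number in $(0,1)$ is added to each count to break ties.

There are at most $N$ draws, so the total error is at most $4\eta N\le\varepsilon_0$. The depth is $O(N\varrho)=O(N^2k)$ and the width is $O(NBkJ)$. ∎

### Proof of Theorem 1

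Let $j=\lceil1/\delta\rceil$, and draw $e$ uniformly from $E_1$. Given the set $E_0\cup\{e\}$, the fact $e$ is uniform in it. Call a fact of this set *remote* if deleting it leaves its endpoints at distance more than $2j$.

The remote facts form a simple graph with no cycle of length at most $2j$. Such a graph has at most $n^{1+1/j}+n$ edges. Otherwise it has a subgraph of minimum degree above $n^{1/j}+1$, in which a breadth-first tree of depth $j$ has more than $n$ vertices. So $e$ is remote with probability at most $2n^{1+\delta}/(\varepsilon m)\le2/(\varepsilon C)$, and Lemma 5 applies whenever it is not.

For each split, apply Lemmas 3 and 4 to a model attaining $\mathrm{OPT}_K$. Truncating its reciprocal ranks costs at most $1/q\le\varepsilon_0$. With Lemma 5, we get

$$\mathbb E[\mathrm{MRR}]\ge\mathbb E[\mathrm{OPT}_K]-7\varepsilon_0-\frac2{\varepsilon C}-(\Lambda+K)\,\mathbb E\Delta .$$

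Since $1/\theta\le12/\eta+(\ln n)/k$, we have $\bar a\le2\eta^{-12/\eta}n^{\ln(1/\eta)/k}$. The choice of $k$ then gives $\Lambda+K\le(2/\delta)^{c_1}n^{\delta/4}$, where $c_1$ depends only on $K$ and $\varepsilon$.

The function $\ln(2m)/m$ decreases for $m\ge2$, and $\ln n\le(2/\delta)n^{\delta/2}$. For $m\ge Cn^{1+\delta}$, Lemma 4 therefore gives

$$\mathbb E\Delta\le3n^{-\delta/4}\sqrt{\frac{q\,(\ln(2C)+4/\delta)}{\varepsilon C}}.$$

Take $C=(2/\delta)^c$ with $c$ large enough in terms of $K$ and $\varepsilon$. Each of the last two error terms is then at most $\varepsilon_0$, and the total error is at most $9\varepsilon_0<\varepsilon$. ∎

### Proof of Corollary 1

Treat a fact $(h,r,t)$ as an edge from $r$ to $h$ with label $t$, on the vertex set $V\sqcup R$. Entities keep their roles as vertices and as labels in separate channels. The query labels $h$, $r$ and $r^{-1}$. A relation and its inverse maintain copies of the same state, which the new message and the direction bit allow.

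The new message sums products of a head feature and a label feature at a relation. The entity update sums products of a relation feature and a label feature at a head. Along inverse facts, it also sends a value from the query relation to its tails. These are all the messages used in Lemma 5, so the proof of Theorem 1 applies to the transformed graph. ∎

## C Proofs of the Lower Bounds

We use a standard consequence of the deletion method [28]. For each fixed $j\ge2$ and all large $n$, there is a bipartite graph with $n$ vertices, at least $n^{1+1/j}$ edges, and no cycle of length at most $j$.

### Proof of Theorem 2

Take such a graph with $j=2L$, and call its two sides heads and tails. Give each head $u$ two private relations $r_{u,+}$ and $r_{u,-}$. Give each tail $v$ an independent uniform sign $z_v$. Turn each edge $uv$ into the fact $(u,r_{u,z_v},v)$. The types $z_v$ show that $\mathrm{OPT}_2=1$.

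Locate $r_{u,\pm}$ and their inverses at $u$. We claim that after $i$ rounds, the embeddings located at a head depend only on the observed facts and initial features within distance $2i$. Those at a tail depend only on the same data within distance $2i+1$.

This follows by induction. A relation at $u$ reads old embeddings of entities within distance one and of relations within distance two, with weights determined by facts within distance two. An entity then reads the old embeddings of its neighbors and the new embeddings of its incident relations.

Fix the split of the edges and the noise. If $ht$ is a test edge, its endpoints are at distance at least $2L+1$ in the observed graph, because every cycle has length at least $2L+2$. The scores of $r_{h,+}$ and $r_{h,-}$ are therefore independent of $z_t$. With probability $\frac12$, the wrong one is ranked above the right one. The expected MRR is thus at most $\frac34$, and some fixed choice of signs satisfies the same bound. ∎

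### Proof of Theorem 3

Write $n=s^2$. Take a bipartite base graph with $s$ vertices, $m_0\ge s^{1+1/(4L+3)}$ edges and no cycle of length at most $4L+3$. Give each base head $u$ two relations $r_{u,\pm}$, and each base vertex an independent uniform sign $z$. Put $\sigma_{uv}=z_uz_v$.

Replace each base vertex by $s$ entities. For each base edge $uv$, join every copy of $u$ to every copy of $v$ by the relation $r_{u,\sigma_{uv}}$. This gives $m_0s^2\ge n^{3/2}$ facts, and $\mathrm{OPT}_2=1$.

Fix the split of the entity pairs and the noise. For a test fact $e$ over $uv$, write $\sigma_e=\sigma_{uv}$. Let $\hat\sigma_e\in\{-1,0,1\}$ be the sign of the score of $r_{u,+}$ minus the score of $r_{u,-}$. The expected reciprocal rank on $e$ is at most $\frac34+\frac14\mathbb E[\sigma_e\hat\sigma_e]$.

The induction from Theorem 2 applies with distances measured in the base graph. It shows that $\sigma_e\hat\sigma_e$ depends only on the edge signs in the ball of radius $2L+1$ around $v$. This ball induces a tree, so those signs are independent and uniform. We may therefore compute each expectation as if all $m_0$ edge signs were independent and uniform.

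Under that law, choose one copy of each base vertex. The chosen entities and all the relations have at most $3sb$ bits of codes in total. These bits determine $\hat\sigma_e$ for every test fact between chosen entities, and those facts lie over distinct base edges. The maximal inequality over the $2^{3sb}$ possible tables gives

$$\mathbb E\sum_{e\text{ between chosen entities}}\sigma_e\hat\sigma_e\le\sqrt{2m_0\cdot3sb\ln2}\le\sqrt{5m_0sb}.$$

If the copies are chosen uniformly, each test fact is included with probability $s^{-2}$. Since $|E_1|\ge\varepsilon m_0s^2$,

$$\operatorname{avg}_{E_1}\mathbb E[\sigma_e\hat\sigma_e]\le\frac1\varepsilon\sqrt{\frac{5sb}{m_0}}\le\frac1\varepsilon\sqrt{\frac{5b}{n^{1/(8L+6)}}}.$$

The claimed bound follows on average over the vertex signs, and hence for some fixed choice of them. ∎
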